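# Exact limits on fairness metrics under monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which confusion matrices a monotonically calibrated model can produce at a common threshold, for any number of groups whose risk distributions have monotone likelihood ratios. In this setting, Camp (2025) showed that either the false negative rate disparity or the false positive rate disparity is at least a corresponding disparity in outcome rates. We show that the *product* of the two disparities is at least the odds ratio of the outcome rates. We then find, up to closure, the whole set of attainable pairs of disparities, for any outcome rates and any prescribed range of outcome probabilities. We also show that the monotone likelihood ratio is necessary for the product bound to hold at all thresholds and for all calibration functions, and that without it the bound still holds at some threshold.

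## 1 Introduction

The dispute over the COMPAS recidivism score began with a difference in error rates. Angwin et al. (2016) reported that its false positives fell disproportionately on Black defendants and its false negatives on White defendants, although a given score indicated about the same risk in both groups. Chouldechova (2017) and Kleinberg et al. (2017) explained why conflicts of this kind arise when outcome rates differ, and Pleiss et al. (2017) studied which error constraints a calibrated model can still meet.

Later work has measured the size of the conflict. Bell et al. (2023) examined when several criteria can hold approximately. Elzayn & Goldin (2026) gave an identity relating miscalibration and imbalance in average scores to mean squared error. Canetti et al. (2019) showed that thresholding a calibrated score generally leaves predictive values unequal, and Benger & Ligett (2026) described the predictive values reachable by post-processing a fixed score. Calibration alone, however, cannot force an error rate disparity at a given threshold: Reich & Vijaykumar (2020) constructed calibrated scores with equal error rates at a chosen cutoff. Some assumption about the risk distributions is needed.

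A natural assumption is the *monotone likelihood ratio property* (MLRP). Gaebler & Goel (2025) used it to compare selection rates and predictive values, and found that it holds approximately in several applications. The closest work to ours is Camp (2025, Theorem 1). Suppose groups $Q$ and $P$ have outcome rates $\alpha<\beta$, and write

$$u=\frac{FNR_Q}{FNR_P},\qquad v=\frac{FPR_P}{FPR_Q},\qquad \omega=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}$$

for the false negative rate disparity, the false positive rate disparity and the odds ratio. Under the MLRP and monotone calibration, Camp orders the groups' error rates, predictive values (PPV, NPV) and predicted positive and negative rates (PPR, PNR). He also proves

$$u\ge\frac\beta\alpha\quad\text{or}\quad v\ge\frac{1-\alpha}{1-\beta},\tag{i}$$

$$\frac{PPR_P}{PPR_Q}\ge\frac\beta\alpha\quad\text{or}\quad\frac{PNR_Q}{PNR_P}\ge\frac{1-\alpha}{1-\beta}.\tag{ii}$$

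To our knowledge these are the strongest bounds available in this setting. They say little about rare outcomes. With outcome rates of 1% and 4%, (i) guarantees only $\max(u,v)\ge1.03$, whereas we show that the true minimum is about $2.03$.

Under the same assumptions, we prove that:

- two chains of inequalities characterize the attainable confusion matrices of any number of groups, and hence all metrics whose direction of disparity is forced;
- $uv\ge\omega$, which implies (i), and the least possible value of $\max(u,v)$ is exactly $\sqrt\omega$;
- if outcome probabilities lie in $[a,b]$, then (ii) improves, and the closure of the set of attainable pairs $(u,v)$ is an explicit region.

We also examine the assumptions themselves, and show that:

- each of (ii) and $uv\ge\omega$ characterizes the MLRP, while Camp's other conclusions characterize weaker conditions;
- with no ordering of the risk distributions, some threshold still has both disparities at least $\sqrt\omega$.

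## 2 Main Results

Throughout, $M$ is a real-valued score with densities $p$ and $q$ on groups $P$ and $Q$. Densities and integrals are taken with respect to Lebesgue measure, or to counting measure on a finite set. For a group $G$ and $t\in[-\infty,\infty]$, put $S_G(t)=\Pr(M\ge t\mid G)$ and $F_G(t)=1-S_G(t)$. These are the PPR and PNR at threshold $t$.

**Definition 1** (following Camp, 2025). $M$ is *monotonically calibrated* if there is a nondecreasing $c:\mathbb R\to[0,1]$ such that, in every group, the probability of a positive outcome given $M=x$ is $c(x)$. The outcome rates are $\alpha=\int cq$ and $\beta=\int cp$. We write $p\succeq_{lr}q$ if $p(x)q(y)\le p(y)q(x)$ for almost every pair $x<y$. The MLRP holds if $p\succeq_{lr}q$ or $q\succeq_{lr}p$.

**Definition 2.** The *confusion matrix* of $P$ at threshold $t$ has entries

$$TN_P=\int_{x<t}(1-c)p,\quad FN_P=\int_{x<t}cp,\quad FP_P=\int_{x\ge t}(1-c)p,\quad TP_P=\int_{x\ge t}cp.$$

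Thus $FNR_P=1-TPR_P=FN_P/\beta$, $FPR_P=FP_P/(1-\beta)$, $PPV_P=TP_P/S_P(t)$ and $NPV_P=TN_P/F_P(t)$, and likewise for other groups. A threshold is *non-trivial* if all four entries are positive in every group.

Our lower bounds use the MLRP only through the following property of a single threshold.

**Definition 3.** A threshold $t$ is *supported with slope* $\rho\in(0,\infty)$ if it maximizes $K(s)=S_P(s)-\rho S_Q(s)$ over $s\in[-\infty,\infty]$.

Such thresholds lie on the ROC convex hull (Provost & Fawcett, 2001) for predicting group membership from the score.

**Lemma 1.** *(a) If $p\succeq_{lr}q$, $F_P(t)>0$ and $S_Q(t)>0$, then there is $\rho\in(0,\infty)$ with $p\le\rho q$ almost everywhere on $x<t$ and $p\ge\rho q$ almost everywhere on $x\ge t$. In particular, $t$ is supported with slope $\rho$.*

*(b) If $t$ is supported with slope $\rho$ and $h:\mathbb R\to[0,1]$ is nondecreasing, then*

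$$\int_{x<t}h(\rho q-p)\ge0,\qquad\int_{x\ge t}(1-h)(p-\rho q)\ge0,\qquad K(t)\ge\int h(p-\rho q).$$

*Proof.* (a) Where $p+q>0$, regard $p/q$ as taking values in $[0,\infty]$. Let $\rho$ be its essential supremum on $x<t$. By the MLRP, $\rho$ is at most its essential infimum on $x\ge t$. We have $\rho>0$ because $F_P(t)>0$, and $\rho<\infty$ because $S_Q(t)>0$.

(b) For $h=\mathbf 1\{x\ge s\}$, each of the first two integrals equals $0$ or $K(t)-K(s)$. A general $h$ is an average of such indicators, since $h=\int_0^1\mathbf 1\{h>y\}\,dy$ and each set $\{h>y\}$ agrees almost everywhere with some $\{x\ge s\}$. The third inequality is the sum of the first two. □

Taking $h=c$ gives

$$FN_P\le\rho\,FN_Q,\qquad FP_P\ge\rho\,FP_Q.\tag{iii}$$

Camp considers thresholds where $u$ and $v$ are defined, so that $FN_P,FP_Q>0$. When $p\succeq_{lr}q$, all such thresholds are non-trivial. Indeed, (iii) gives $FN_Q,FP_P>0$, and monotonicity gives $c<1$ on $x<t$ and $c>0$ on $x\ge t$.

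**Definition 4.** The *coordinates* of a confusion matrix with positive entries are

$$X=\frac{FN}{TN},\qquad Y=\frac{FP}{FN},\qquad Z=\frac{TP}{FP}.$$

They determine the matrix, whose entries are proportional to $(1,X,XY,XYZ)$. Equality of $Y$ across groups is the *treatment equality* of Berk et al. (2021). Note that $uv=\omega\,Y_P/Y_Q$.

Our examples are *block models*, in which $c$ and the densities are constant on each of a few consecutive unit intervals that carry all the mass. Unless stated otherwise, the threshold lies between the second and third blocks.

**Lemma 2.** *Let $k\ge2$ confusion matrices with positive entries be given. They arise at a common threshold from a monotonically calibrated model whose group densities satisfy $p_j\succeq_{lr}p_i$ for all $i<j$ if and only if*

$$X_1\le\dots\le X_k\le Z_1\le\dots\le Z_k\qquad\text{and}\qquad Y_1\le\dots\le Y_k.$$

*Proof.* ($\Rightarrow$) Take two of the groups, with $p\succeq_{lr}q$. Symmetrizing as in Camp (2025, Lemma 6),

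$$FN_PF_Q(t)-FN_QF_P(t)=\iint_{x<y<t}\big(c(y)-c(x)\big)\big(p(y)q(x)-p(x)q(y)\big)\ge0.$$

Hence $X_Q\le X_P$. The same computation over $t\le x<y$ gives $Z_Q\le Z_P$, and (iii) gives $Y_Q\le Y_P$. Monotonicity of $c$ gives $X_k\le c(t)/(1-c(t))\le Z_1$.

($\Leftarrow$) Choose $g\in[X_k,Z_1]$ and put $\gamma=g/(1+g)$. Use four blocks with $c=(0,\gamma,\gamma,1)$, and give group $i$ the masses

$$\Big(TN_i-\frac{FN_i}g,\ \frac{FN_i}\gamma,\ \frac{FP_i}{1-\gamma},\ TP_i-gFP_i\Big)=FN_i\Big(\frac1{X_i}-\frac1g,\ \frac1\gamma,\ \frac{Y_i}{1-\gamma},\ Y_i(Z_i-g)\Big).$$

These are nonnegative, sum to $1$, and reproduce the given matrix. Consider the vector in parentheses on the right as $i$ grows. Its first entry is nonincreasing and its second is constant. Its third entry, its fourth entry, and the ratio of the fourth to the third are nondecreasing. This gives the MLRP inequality for every pair of blocks. □

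Well-calibrated models come arbitrarily close to any block model: approximate $c$ in $L^1$ on the blocks by a smooth function $\bar c$ with positive derivative and values in $(0,1)$, and report $\bar c(M)$ as the score.

Lemma 2 identifies every metric whose direction of disparity follows from the assumptions.

**Lemma 3.** *A real function $m$ on $\{(X,Y,Z)\in(0,\infty)^3:X\le Z\}$ satisfies $m_Q\le m_P$ at every non-trivial threshold of every monotonically calibrated model with $p\succeq_{lr}q$ if and only if it is nondecreasing for the coordinatewise order.*

*Proof.* Sufficiency is immediate from Lemma 2. For necessity, let $(X,Y,Z)\le(X',Y',Z')$ lie in the domain. By Lemma 2, each step of

$$(X,Y,Z)\to(X,Y',Z')\to(X',Y',Z')$$

is realized by some pair of groups $(Q,P)$. So $m$ does not decrease at either step. □

The criterion is easy to apply to the odds of a metric:

| $m$ | PPR | TPR | FPR | PPV | NPV | $F_1$ score | accuracy |
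|---|---|---|---|---|---|---|---|
| $\frac m{1-m}$ | $\frac{XY(1+Z)}{1+X}$ | $YZ$ | $XY$ | $Z$ | $\frac1X$ | $\frac{2YZ}{1+Y}$ | $\frac{1/X+YZ}{1+Y}$ |

The first five columns recover Camp's orderings. The $F_1$ score is also ordered, while accuracy can favor either group.

When $\alpha<\beta$ the two matrices differ, so the PPR inequality is strict. The FNR inequality is strict if $c>0$ everywhere. To see this, note that equality requires $Y_P=Y_Q$ and $Z_P=Z_Q$. Then (iii) holds with equality, Lemma 1(a) forces $p=\rho q$ almost everywhere below $t$, and so $X_P=X_Q$ as well. Symmetrically, the FPR inequality is strict if $c<1$ everywhere.

Some such condition is needed, although Camp's theorem omits it. Take three blocks with $c=(0,\frac12,\frac12)$, $p=(\frac13,\frac13,\frac13)$ and $q=(\frac23,\frac16,\frac16)$. Then $\alpha=\frac16<\beta=\frac13$, but both false negative rates equal $\frac12$.

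The construction in Lemma 2 uses individuals whose outcomes are certain, and practical scores rarely identify anyone of that kind. We now find how much the disparities must grow when outcome probabilities are restricted to an interval.

**Definition 5.** For $0\le a<\alpha<\beta<b\le1$, put

$$\kappa=\frac{a(1-\alpha)}{\alpha-a},\qquad\lambda=\frac{\beta(1-b)}{b-\beta}.$$

The *disparity region* $\mathcal R$ consists of the pairs $(u,v)$ for which there is a factorization $\omega=\omega_1\omega_2$, with $\omega_1,\omega_2\ge1$, such that

$$u\ge u_0,\qquad v\ge v_0,\qquad(u-u_0)(v-v_0)\ge\kappa\lambda(\omega_1-1)(\omega_2-1),\tag{iv}$$

where $u_0=\omega_1+\lambda(\omega_1-1)$ and $v_0=\omega_2+\kappa(\omega_2-1)$.

The set $\mathcal R$ is closed because the factorizations form a compact set, and it is preserved by increasing $u$ or $v$. For $[a,b]=[0,1]$ it is $\{u\ge1,\ v\ge1,\ uv\ge\omega\}$.

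**Lemma 4.** *Let $M$ be monotonically calibrated with $a\le c\le b$ and $0\le a<\alpha<\beta<b\le 1$. At every supported non-trivial threshold, $uv\ge\omega$ and $(\max(u,1),\max(v,1))\in\mathcal R$.*

*Proof.* The first claim follows from (iii). For the second, we compare both groups with an intermediate population that has unnormalized density $p$ on $x<t$ and $\rho q$ on $x\ge t$. Its positive and negative outcomes have masses

$$w_1=FN_P+\rho\,TP_Q,\qquad w_0=TN_P+\rho\,FP_Q.$$

Define

$$A_1=\rho FN_Q-FN_P,\quad A_0=\rho TN_Q-TN_P,\quad B_1=TP_P-\rho TP_Q,\quad B_0=FP_P-\rho FP_Q.$$

Lemma 1(b), applied to $h=c$ and to $h=(c-a)/(b-a)$, gives

$$A_1\ge0,\qquad B_0\ge0,\qquad(1-a)A_1\ge aA_0,\qquad bB_0\ge(1-b)B_1.\tag{v}$$

Put

$$\omega_1=\frac{\beta\,w_0}{(1-\beta)w_1},\qquad\omega_2=\frac{(1-\alpha)w_1}{\alpha\,w_0},\qquad\sigma=\frac{A_1}{w_1}\ge0,\qquad\tau=\frac{B_0}{w_0}\ge0.$$

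Then $\omega_1\omega_2=\omega$, and

$$\begin{aligned}\rho\alpha&=w_1+A_1=w_1(1+\sigma),&\rho(1-\alpha)&=w_0+A_0=\omega_2w_0(1+\sigma),\\ 1-\beta&=w_0+B_0=w_0(1+\tau),&\beta&=w_1+B_1=\omega_1w_1(1+\tau).\end{aligned}$$

The last two inequalities in (v) therefore read

$$(1-a)\alpha\,\omega_2\sigma\ge a(1-\alpha)(\omega_2-1+\omega_2\sigma),\qquad b(1-\beta)\,\omega_1\tau\ge(1-b)\beta(\omega_1-1+\omega_1\tau).$$

These are equivalent, respectively, to

$$\omega_2\sigma\ge\kappa(\omega_2-1),\qquad\omega_1\tau\ge\lambda(\omega_1-1).\tag{vi}$$

Next let $\xi=\rho TP_Q/FN_P$ and $\eta=TN_P/(\rho FP_Q)$. Monotonicity of $c$ gives $\xi\eta=Z_Q/X_P\ge1$. Since $A_1/FN_P=\sigma(1+\xi)$ and $B_0/(\rho FP_Q)=\tau(1+\eta)$, we have

$$\begin{aligned}u&=\frac\beta{\rho\alpha}\Big(1+\frac{A_1}{FN_P}\Big)=\omega_1(1+\tau)\Big(1+\frac{\sigma\xi}{1+\sigma}\Big),\\ v&=\frac{\rho(1-\alpha)}{1-\beta}\Big(1+\frac{B_0}{\rho FP_Q}\Big)=\omega_2(1+\sigma)\Big(1+\frac{\tau\eta}{1+\tau}\Big).\end{aligned}\tag{vii}$$

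Consequently

$$\big(u-\omega_1(1+\tau)\big)\big(v-\omega_2(1+\sigma)\big)=(\omega_1\tau)(\omega_2\sigma)\,\xi\eta,\tag{viii}$$

and both factors on the left are nonnegative.

If $\omega_1,\omega_2\ge1$, then (vi) and (viii) give (iv). If $\omega_2<1$, then $\omega_1>\omega$, and (vi) and (vii) give $u\ge\omega+\lambda(\omega-1)$. In that case $(u,\max(v,1))$ satisfies (iv) for the factorization $(\omega,1)$. The case $\omega_1<1$ is symmetric. □

The next lemma shows that no smaller closed region would do, even under the MLRP.

**Lemma 5.** *Fix $0\le a<\alpha<\beta<b\le1$. Consider the monotonically calibrated models with these outcome rates, with $a\le c\le b$, and with $p\succeq_{lr}q$. The pairs $(u,v)$ they attain at non-trivial thresholds form a dense subset of $\mathcal R$. If $[a,b]=[0,1]$, every pair with $u,v>1$ and $uv=\omega$ is attained.*

*Proof.* Lemma 3 gives $u,v\ge1$, so attained pairs lie in $\mathcal R$ by Lemmas 1 and 4.

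For the converse, take $\omega_1,\omega_2>1$ with product $\omega$, any $\sigma,\tau\ge0$ satisfying (vi), and any $\theta\in(0,1)$. Define $\gamma$ by $\gamma/(1-\gamma)=\omega_2\alpha/(1-\alpha)$, and set

$$A_1=\gamma\sigma,\quad A_0=(1-\gamma)\big(\omega_2(1+\sigma)-1\big),\quad B_1=\gamma\big(\omega_1(1+\tau)-1\big),\quad B_0=(1-\gamma)\tau.$$

With $A=A_0+A_1>0$ and $B=B_0+B_1>0$, use the block model

$$c=\Big(\frac{A_1}A,\gamma,\gamma,\frac{B_1}B\Big),\qquad q=\frac{(A,\theta,1-\theta,0)}{1+A},\qquad p=\frac{(0,\theta,1-\theta,B)}{1+B}.$$

Here $p\succeq_{lr}q$, the threshold is non-trivial, and $c$ is nondecreasing because $\omega_1,\omega_2>1$. The outcome odds in $Q$ and $P$ are

$$\frac{\gamma+A_1}{1-\gamma+A_0}=\frac\alpha{1-\alpha},\qquad\frac{\gamma+B_1}{1-\gamma+B_0}=\frac\beta{1-\beta}.$$

With $\rho=(1+A)/(1+B)$, the definitions in the proof of Lemma 4 return the chosen $\omega_1,\omega_2,\sigma,\tau$, and give $\xi=1/\eta=(1-\theta)/\theta$. Since (vi) is equivalent to the last two inequalities in (v), we have $a\le c\le b$. When $[a,b]=[0,1]$ we may take $\sigma=\tau=0$, and (vii) gives $(u,v)=(\omega_1,\omega_2)$.

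Now suppose that a target $(u,v)$ satisfies all of (iv) strictly, with $\omega_1,\omega_2>1$. By the intermediate value theorem there is $s$ with $0<s<\min(u-u_0,v-v_0)$ and

$$(u-u_0-s)(v-v_0-s)=\big(\lambda(\omega_1-1)+s\big)\big(\kappa(\omega_2-1)+s\big).$$

Define $\tau,\sigma>0$ by $\omega_1\tau=\lambda(\omega_1-1)+s$ and $\omega_2\sigma=\kappa(\omega_2-1)+s$. Since $u>\omega_1(1+\tau)$, we can choose $\xi>0$, and hence $\theta$, so that the first line of (vii) equals the target $u$. Then (viii), with $\xi\eta=1$, shows that the second line equals the target $v$.

Such targets are dense in $\mathcal R$. If $(u,v)\in\mathcal R$ and $\varepsilon>0$, then $(u+\varepsilon,v+\varepsilon)$ satisfies (iv) strictly. It continues to do so after a small change of factorization that makes both factors exceed $1$. □

Eliminating the factorization gives a bound in closed form.

**Lemma 6.** *Every $(u,v)\in\mathcal R$ satisfies*

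$$uv+\kappa u+\lambda v\ \ge\ (1+\kappa+\lambda)\,\omega+2\sqrt{\kappa\lambda\omega(u-1)(v-1)}.\tag{ix}$$

*Proof.* Let $E$ be the left side, and put $T=1+\kappa+\lambda$, $U=(1+\kappa)u+\lambda$ and $V=(1+\lambda)v+\kappa$. Expanding the last inequality in (iv) gives

$$E+T\omega\ge\omega_2U+\omega_1V\ge2\sqrt{\omega UV}.$$

Since $UV=TE+\kappa\lambda(u-1)(v-1)$, squaring yields $(E-T\omega)^2\ge4\kappa\lambda\omega(u-1)(v-1)$.

It remains to check that $E\ge T\omega$. By (iv), $u-1\ge(1+\lambda)(\omega_1-1)$ and $v-1\ge(1+\kappa)(\omega_2-1)$. Hence

$$E-T=(1+\kappa)(u-1)+(1+\lambda)(v-1)+(u-1)(v-1)\ge(1+\kappa)(1+\lambda)(\omega-1)\ge T(\omega-1).\qquad\square$$

The range of $c$ also strengthens (ii), and we can say which alternative holds.

**Lemma 7.** *Let $M$ be monotonically calibrated with $a\le c\le b$ and $\alpha,\beta\in(a,b)$, and put $\tilde\alpha=(\alpha-a)/(b-a)$. At every supported non-trivial threshold,*

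$$\frac{PPR_P}{PPR_Q}\ge\frac{\beta-a}{\alpha-a}\ \text{ if }PPR_Q\le\tilde\alpha,\qquad\frac{PNR_Q}{PNR_P}\ge\frac{b-\alpha}{b-\beta}\ \text{ if }PPR_Q\ge\tilde\alpha.$$

*Proof.* Put $\tilde\beta=(\beta-a)/(b-a)$, $K=K(t)$ and $L=K-(1-\rho)=\rho F_Q(t)-F_P(t)$. Comparing $t$ with $\pm\infty$ shows $K,L\ge0$. Lemma 1(b) with $h=(c-a)/(b-a)$ gives $K\ge\tilde\beta-\rho\tilde\alpha$, or equivalently $L\ge\rho(1-\tilde\alpha)-(1-\tilde\beta)$. In the two cases, respectively,

$$\frac{S_P(t)}{S_Q(t)}=\rho+\frac K{S_Q(t)}\ge\rho+\frac K{\tilde\alpha}\ge\frac{\tilde\beta}{\tilde\alpha},\qquad\frac{F_P(t)}{F_Q(t)}=\rho-\frac L{F_Q(t)}\le\rho-\frac L{1-\tilde\alpha}\le\frac{1-\tilde\beta}{1-\tilde\alpha}.\qquad\square$$

Both bounds are equalities for two blocks with $c=(a,b)$ and the threshold between them.

Supported thresholds exist for every pair of distributions, so the product bound has a version that needs no ordering assumption.

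**Lemma 8.** *Let $M$ be monotonically calibrated with $0<c<1$ and $\alpha<\beta$. For every factorization $\omega=\omega_1\omega_2$ with $\omega_1,\omega_2>1$, there is a threshold at which $FNR_Q$ and $FPR_P$ are positive and*

$$FNR_Q\ge\omega_1FNR_P,\qquad FPR_P\ge\omega_2FPR_Q.$$

*Proof.* Put $\rho=\beta/(\alpha\omega_1)=\omega_2(1-\beta)/(1-\alpha)$. The function $K$ is either continuous on $[-\infty,\infty]$ or finitely valued, so it has a maximizer $t$. The displayed inequalities are then (iii). By Lemma 1(b), $K(t)\ge\beta-\rho\alpha>\max(0,1-\rho)$. Hence $S_P(t)>0$ and $F_Q(t)>0$, and $0<c<1$ gives $FP_P,FN_Q>0$. □

Finally, we determine the exact hypothesis behind each conclusion. Parts (a) and (b) below translate known weighted-expectation characterizations of the hazard rate and reversed hazard rate orders (Capéraà, 1988; Lehrer & Wang, 2023). Part (d) ends with the classical description of the likelihood ratio order by a concave ROC curve (Lehmann & Rojo, 1992). We give direct proofs.

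**Lemma 9.** *Let $p$ and $q$ be Lebesgue densities that are positive on an open interval $I$ and vanish outside it. Say that a statement holds* always *if it holds for every nondecreasing $c:\mathbb R\to[0,1]$ and every non-trivial threshold.*

*(a) Each of $FNR_P\le FNR_Q$ and $PPV_Q\le PPV_P$ holds always if and only if $S_P/S_Q$ is nondecreasing on $I$.*

*(b) Each of $FPR_Q\le FPR_P$ and $NPV_P\le NPV_Q$ holds always if and only if $F_P/F_Q$ is nondecreasing on $I$.*

*(c) Statement (i) holds always if and only if, for some $x_0\in[-\infty,\infty]$, $p\le q$ almost everywhere below $x_0$ and $p\ge q$ almost everywhere above it.*

*(d) Each of (ii) and $uv\ge\omega$ holds always if and only if $p\succeq_{lr}q$.*

*Proof.* (a) Suppose $S_P/S_Q$ is nondecreasing, and put $r=S_P(t)/S_Q(t)$. For $c=\mathbf 1\{x\ge s\}$ we have $TP_G=S_G(\max(s,t))$ and $FN_G=S_G(\min(s,t))-S_G(t)$. Thus $TP_P\ge rTP_Q$ and $FN_P\le rFN_Q$. Averaging as in Lemma 1 extends these inequalities to every $c$, and both conclusions follow.

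Conversely, take $s,t\in I$ and $c=\varepsilon+(1-2\varepsilon)\mathbf 1\{x\ge s\}$, and let $\varepsilon\downarrow0$. If $s<t$, then $TPR_G\to S_G(t)/S_G(s)$. If $s>t$, then $PPV_G\to S_G(s)/S_G(t)$. Either assumed inequality therefore makes $S_P/S_Q$ nondecreasing.

(b) Apply (a) after negating the score, complementing the outcome and exchanging the groups.

(c) Statement (i) says that $FN_P\le FN_Q$ or $FP_P\ge FP_Q$. Under the crossing condition, the former holds for $t\le x_0$ and the latter for $t\ge x_0$.

Conversely, take $s_1<t<s_2$ in $I$ and $c=\frac12\mathbf 1\{x\ge s_1\}+\frac12\mathbf 1\{x\ge s_2\}$. The threshold is non-trivial, with

$$2FN_G=S_G(s_1)-S_G(t),\qquad2FP_G=S_G(t)-S_G(s_2).$$

For $D=S_P-S_Q$, statement (i) becomes $D(t)\ge\min(D(s_1),D(s_2))$. Let $x_0$ maximize the continuous function $D$ on the closure of $I$ in $[-\infty,\infty]$. Then $D$ is nondecreasing before $x_0$ and nonincreasing after it. The claim follows because $D'=q-p$ almost everywhere.

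(d) Sufficiency follows from Lemma 1(a), (iii), and Lemma 7 with $[a,b]=[0,1]$. For necessity, use the same $c$ as in (c), and choose $t$ so that

$$S_Q(t)=\alpha=\tfrac12\big(S_Q(s_1)+S_Q(s_2)\big).$$

Then $FN_Q=FP_Q$. The inequality $uv\ge\omega$ and both alternatives in (ii) each reduce to

$$S_P(t)\ge\beta=\tfrac12\big(S_P(s_1)+S_P(s_2)\big).$$

So the continuous function $\varphi=S_P\circ S_Q^{-1}$ on $(0,1)$ is midpoint concave, and hence concave. Let $\varphi'$ be its right derivative. Since $\varphi(0+)=0$, for $x\in I$ we have

$$S_P(x)=\int_0^{S_Q(x)}\varphi'=\int_{I\cap[x,\infty)}\varphi'(S_Q(y))\,q(y)\,dy.$$

Thus $p/q$ agrees almost everywhere on $I$ with the nondecreasing function $\varphi'\circ S_Q$. □

The conditions in (a)–(c) together are strictly weaker than the MLRP. An example is given by four blocks with $q$ uniform and $p/q=(0.2,0.9,0.8,2.1)$.

We can now collect the results.

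**Theorem 1.** *Let $M$ be monotonically calibrated for $P$ and $Q$, with $a\le c\le b$ and $0\le a<\alpha<\beta<b\le1$. If $p$ and $q$ satisfy the MLRP, then at every non-trivial threshold:*

1. *$X_Q\le X_P\le Z_Q\le Z_P$ and $Y_Q\le Y_P$.*
2. *$uv\ge\omega$.*
3. *$(u,v)\in\mathcal R$, and in particular (ix) holds.*
4. *$\dfrac{PPR_P}{PPR_Q}\ge\dfrac{\beta-a}{\alpha-a}$ or $\dfrac{PNR_Q}{PNR_P}\ge\dfrac{b-\alpha}{b-\beta}$.*

*The result is optimal in the following senses:*

5. *For $[a,b]=[0,1]$, every pair of positive confusion matrices satisfying (1) occurs.*
6. *For all $a,\alpha,\beta,b$ as above, the closure of the set of attainable pairs $(u,v)$ is $\mathcal R$. For $[a,b]=[0,1]$, the minimum of $\max(u,v)$ is $\sqrt\omega$.*
7. *For densities as in Lemma 9, (2) holds for every calibration function and every non-trivial threshold only if $p\succeq_{lr}q$.*

*Proof.* If $q\succeq_{lr}p$, then stochastic dominance would give $\alpha\ge\beta$, so $p\succeq_{lr}q$. Every non-trivial threshold is then supported, by Lemma 1. Statements (1) and (5) are Lemma 2. Statements (2), (3) and (6) follow from Lemmas 4–6, statement (4) from Lemma 7, and statement (7) from Lemma 9(d). □

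The choice $[a,b]=[0,1]$ adds nothing to Camp's assumptions. With it, (1) gives his orderings, (2) implies (i), and (4) is (ii).

## 3 COMPAS Analysis

Camp (2025) observed that the COMPAS deciles satisfy the MLRP and are approximately monotonically calibrated. The table gives the counts reported by Larson et al. (2016) when scores of 5 or more are classed as positive. We treat them as population values and make no allowance for sampling error.

| Group | TN | FN | FP | TP | $X$ | $Y$ | $Z$ |
|---|---|---|---|---|---|---|---|
| White ($Q$) | 1139 | 461 | 349 | 505 | 0.405 | 0.757 | 1.447 |
| Black ($P$) | 990 | 532 | 805 | 1369 | 0.537 | 1.513 | 1.701 |

The coordinates satisfy Theorem 1(1). The two matrices can therefore be reproduced exactly by a monotonically calibrated model with the MLRP and a common threshold.

Here $\alpha\approx0.394$, $\beta\approx0.514$ and $\omega\approx1.631$. The lower bound on $\max(u,v)$ supplied by (i) is about $1.249$. This narrowly leaves open whether some model could pass the four-fifths test, which limits both ratios to $1.25$. By Theorem 1, a model satisfying the assumptions can pass at a non-trivial threshold exactly when $\omega\le25/16$. These outcome rates rule that out, since $\sqrt\omega\approx1.277$.

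Restricting the range of $c$ has a larger effect. Suppose, for illustration, that outcome probabilities lie in $[0.2,0.8]$, so that $\kappa\approx0.626$ and $\lambda\approx0.360$. Write $\max(u,v)=1+d$. Then $(1+d,1+d)\in\mathcal R$, and (ix) becomes

$$d^2+\big(2+\kappa+\lambda-2\sqrt{\kappa\lambda\omega}\big)d\ge(1+\kappa+\lambda)(\omega-1).$$

This gives $\max(u,v)\ge1.54$ at every non-trivial threshold. The observed disparities are $u\approx1.71$ and $v\approx1.91$.

## 4 Conclusion

Under monotone calibration and the MLRP, two chains of inequalities describe all attainable confusion matrices. The odds ratio of the outcome rates sets a floor on the product of the two error rate disparities. A choice of model or threshold can divide that floor between false positives and false negatives but cannot lower it. The least achievable disparity is larger still when the model identifies no one whose outcome is nearly certain.

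These results assume exact calibration and a common threshold, and they take recorded outcomes as given. They do not address whether those outcomes are measured fairly or whether acting on the score is justified. They tell an auditor how much disparity every model in this class must show, given the outcome rates and the range of risk.

## References

J. Angwin, J. Larson, S. Mattu, and L. Kirchner. Machine bias. *ProPublica*, 2016.

A. Bell, L. Bynum, N. Drushchak, T. Herasymova, L. Rosenblatt, and J. Stoyanovich. The possibility of fairness: Revisiting the impossibility theorem in practice. arXiv:2302.06347, 2023.

E. Benger and K. Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.

R. Berk, H. Heidari, S. Jabbari, M. Kearns, and A. Roth. Fairness in criminal justice risk assessments: The state of the art. *Sociological Methods & Research*, 50(1):3–44, 2021.

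W. Camp. Algorithmic fairness with monotone likelihood ratios. *Transactions on Machine Learning Research*, 2025.

R. Canetti, A. Cohen, N. Dikkala, G. Ramnarayan, S. Scheffler, and A. Smith. From soft classifiers to hard decisions: How fair can we be? In *Conference on Fairness, Accountability, and Transparency*, 2019.

P. Capéraà. Tail ordering and asymptotic efficiency of rank tests. *Annals of Statistics*, 16(1):470–478, 1988.

A. Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 5(2):153–163, 2017.

H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.

J. D. Gaebler and S. Goel. A simple, statistically robust test of discrimination. *Proceedings of the National Academy of Sciences*, 122(10):e2416348122, 2025.

J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. In *Innovations in Theoretical Computer Science*, 2017.

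J. Larson, S. Mattu, L. Kirchner, and J. Angwin. How we analyzed the COMPAS recidivism algorithm. *ProPublica*, 2016.

E. L. Lehmann and J. Rojo. Invariant directional orderings. *Annals of Statistics*, 20(4):2100–2110, 1992.

E. Lehrer and T. Wang. Weighted utility and optimism/pessimism: A decision-theoretic foundation of various stochastic dominance orders. Manuscript, 2023.

G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. In *Advances in Neural Information Processing Systems*, 2017.

F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 42(3):203–231, 2001.

C. L. Reich and S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? arXiv:2002.07676, 2020.
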